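# A Speed Limit for Bounded-error Tracking on a Hyperboloid with Limited Thrust, Noise and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a target on the hyperboloid $\mathbb H^n$, $n\ge2$, may move if a double-integrator agent is to stay within a bounded distance of it. The agent has thrust at most $a$ and suffers a disturbance of size at most $\delta<a$. After a delay $h>0$, it learns its own state exactly and the target's relative position with relative error $\eta<1$. Let $V_c$ solve $(c\eta V^2+\delta)e^{hV}=a$. We construct a controller, using neither the velocity nor the acceleration of the target, that works for every speed bound below $V_c-2a/V_c$, where $c=1$ for $n=2$ and $c=2$ for $n\ge3$. Conversely, at every speed above $V_1+55(\sqrt a+ah)$, every deterministic causal controller loses some geodesic target. On $\mathbb H^2$, and in every dimension when $\eta=0$, this determines the speed limit up to an additive term independent of the noise and the disturbance. For $\delta=0$, we show that the coefficient $2$ is optimal as $n\to\infty$. The first two bounds extend to leader-follower formations with tree-structured sensing. Euclidean space has no such limit.

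## I. Introduction

Target tracking and formation control are basic tasks for multi-agent systems, and both have been developed on Riemannian manifolds [2]–[4]. Negative curvature has received attention through flocking and velocity-alignment models on the hyperboloid [5], [6]. The effect of curvature on the stability of particular controllers and observers is analyzed in [7].

The closest work is that of Shukla, Shaha, Rajeevsarathy and Sen [1]. They prove that a proportional-derivative law with feedforward tracks any target of bounded speed on $\mathbb H^n$, however large the bound. Their law uses the target's acceleration, exact and instantaneous measurements, and unconstrained thrust. They leave open acceleration-free control and the effects of disturbances, noise, delays and actuator constraints.

We treat these effects together and show that they impose a speed limit that no choice of controller removes. Tracking here means an ultimately bounded distance, because the target may turn abruptly and the agent learns of a turn only after the delay.

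Several ideas from other areas enter the argument. Klein and Suri [8] study the same relative-error sensor for a first-order tracker in Euclidean space. Hamilton and Moitra [9] show that noisy directional information quickly becomes obsolete in the hyperbolic plane, and they deduce lower bounds for optimization; see also [10], [11]. Those works count oracle queries and involve no inertia. Limits caused by delay and imperfect information are well studied for unstable linear plants [12], [13]. In our problem the rate of instability is the agent's own speed, which it may vary, and an agent that goes astray can brake and return. The linear results therefore do not bound its long-run progress. Our controller uses predictor feedback [14], and our impossibility proofs use an adaptive adversary in the tradition of resisting oracles [15].

The contributions are the following.

- We give an intrinsic controller for an agent with exact but delayed knowledge of its own state. It works from every initial condition and needs only a speed bound on the target (Theorem 1).
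- We prove an upper bound on the trackable speed for all deterministic causal controllers. It matches Theorem 1 up to $O(\sqrt a+ah)$ when $n=2$ or $\eta=0$ (Theorem 2).
- For $n\ge3$ the two bounds differ by a factor $2$ in the noise term. Without disturbances, we show that this factor is necessary as $n\to\infty$ (Theorem 3).
- For formations with tree-structured sensing, the speeds in Theorems 1 and 2 apply whatever the size and depth of the tree (Corollary 1).

Section II collects the geometry, and Section III states the problem. Section IV presents the controller, and Section V proves the impossibility results. Section VI treats formations, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries on Hyperbolic Space

Let $\mathbb H^n=\{x\in\mathbb R^{n,1}:\langle x,x\rangle_M=-1,\ x_0>0\}$, where $n\ge2$. We write $d$ for distance, $\log_x$ for the logarithm map and $P_y^x$ for parallel transport along the geodesic from $y$ to $x$ [16].

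Tangent vectors at the agent's position $x(t)$ are expressed in an orthonormal frame that is parallel along $x(t)$. They become vectors in $\mathbb R^n$, and covariant derivatives become ordinary derivatives. Let $v$ denote the agent's velocity. For a unit vector $b$, put
$$\Pi_bv=v-\langle v,b\rangle b,\qquad f(v,b)=-\Pi_bv .$$
The *bearing* of a point, or of an ideal point, is the unit vector at $x$ pointing toward it. Differential inequalities below hold almost everywhere.

**Lemma 1.**

(i) *The distance $d>0$ and bearing $b$ of a point moving with velocity $v_{\mathcal T}$ satisfy*
$$\dot d\le-\langle v,b\rangle+|v_{\mathcal T}|,\qquad |\dot b-f(v,b)|\le\frac{|v|+|v_{\mathcal T}|}{\sinh d}.\tag{1}$$

(ii) *The bearing of a fixed ideal point satisfies $\dot b=f(v,b)$. If $v\neq0$, the angle $\varphi$ between $v$ and this bearing satisfies*
$$\dot\varphi\ge|v|\sin\varphi-|\dot v|/|v|.\tag{2}$$

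(iii) *If unit vectors satisfy $\dot b_i=f(v_i,b_i)+r_i$ for $i=1,2$, with $|v_1|\le S$, then*
$$\tfrac{d}{dt}|b_1-b_2|\le S|b_1-b_2|+|v_1-v_2|+|r_1-r_2|.\tag{3}$$

*Proof.* The first inequality is the first variation formula. The normal Jacobi equation $J''=J$ along the connecting geodesic gives
$$\dot b=\Pi_b\big(P_{x_{\mathcal T}}^xv_{\mathcal T}-\cosh(d)\,v\big)/\sinh d .$$
This proves (1). Letting a fixed point tend to infinity gives $\dot b=f(v,b)$, and differentiating $\cos\varphi=\langle v/|v|,b\rangle$ gives (2). Finally, (3) follows from the identity
$$\langle f(v,b_1)-f(v,b_2),\,b_1-b_2\rangle=\tfrac12\langle v,b_1+b_2\rangle\,|b_1-b_2|^2.\tag{4}$$
∎

Section V uses the isometric half-space model $\{(X,Y):X\in\mathbb R^{n-1},\,Y>0\}$. For an ideal point $\xi\in\mathbb R^{n-1}$, define
$$\rho_\xi=\sqrt{|X-\xi|^2+Y^2},\qquad F_\xi=-\ln\rho_\xi,\qquad p=(\xi-X)/Y .$$
The function $F_\xi$ measures progress toward $\xi$. In the orthonormal coordinate frame, direct computation gives
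$$b_\xi=\frac{(2p,\ |p|^2-1)}{1+|p|^2},\qquad |b_\xi-b_{\xi'}|=\frac{2Y|\xi-\xi'|}{\rho_\xi\rho_{\xi'}},\tag{5}$$
$$\operatorname{grad}F_\xi=\frac{b_\xi+(0,-1)}{2},\qquad |\operatorname{grad}F_\xi|^2=\langle\operatorname{grad}F_\xi,b_\xi\rangle=\frac{Y^2}{\rho_\xi^2}\le1 .\tag{6}$$

## III. Target-tracking Problem Formulation

The agent obeys
$$\dot x=v,\qquad \frac{Dv}{dt}=u+w,\qquad |u|\le a,\qquad |w|\le\delta<a,\tag{7}$$
where $u$ is the control and $w$ is an unknown measurable disturbance. The position error is $\tilde x=\log_xx_{\mathcal T}$.

**Assumption 1.** The target $x_{\mathcal T}$ is a Lipschitz curve with speed at most $V$.

**Assumption 2.** The sensor produces a measurable signal $y$ with
$$|y(t)-\tilde x(t)|\le\eta|\tilde x(t)|+\nu,\qquad 0\le\eta<1,\quad\nu\ge0 .$$

**Definition 1.** Fix a delay $h>0$. A *controller* is any deterministic rule that produces a measurable $u$ with $|u|\le a$, in the parallel frame, such that $u$ on $[0,t]$ is determined by $x$, $v$, the frame and $y$ on $[0,t-h]$. It may have unlimited memory and may depend on $V,a,\delta,\eta,\nu,h$.

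**Definition 2.** The speed $V$ is *trackable* if there are a controller and a constant $R$ such that
$$\limsup_{t\to\infty}d(x(t),x_{\mathcal T}(t))\le R$$
for all initial states and all admissible targets, measurements and disturbances. Let $V_{\max}$ be the supremum of the trackable speeds, with $\sup\emptyset=0$.

For $c\in[1,2]$, let $V_c$ be the positive root of
$$\boxed{(c\eta V_c^2+\delta)\,e^{hV_c}=a}\tag{8}$$
with $V_c=\infty$ if $\eta=\delta=0$. Put $c_2=1$ and $c_n=2$ for $n\ge3$. Theorems 1 and 2 together give
$$V_{c_n}-\frac{2a}{V_{c_n}}\ \le\ V_{\max}\ \le\ V_1+55(\sqrt a+ah).\tag{9}$$

A heuristic explains (8). At speed $V$, (2) shows that a small heading error $\varphi$ grows at rate $V$, and holding it steady costs thrust $V^2\varphi$. Errors caused by the sensor and by the disturbance are amplified by $e^{hV}$ before the agent can respond.

## IV. Target-tracking Algorithm in $\mathbb H^n$

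The controller repeatedly accelerates, cruises and stops. Throughout, it keeps the predicted velocity exactly parallel to a predicted bearing.

**Parameters.** Write $c=c_n$ and suppose $0\le V<V_c-2a/V_c$. Choose $W\in(0,V_c)$ and $\eta<\eta_1<\eta_2$ such that
$$V<W-2a/W,\qquad \alpha:=a-(c\eta_2W^2+\delta)e^{hW}>0 .$$
Put
$$\beta=a/W^2<\tfrac12,\qquad S=W(1-\beta^2/2),\qquad s=S-\delta h,\qquad m=c\eta_2W .$$
Since $\delta h\le ahe^{-hW}\le a/(eW)$, the cruise speed $s$ is positive.

**Velocity predictor.** At time $t\ge h$, the agent knows $w(t-h)=\dot v(t-h)-u(t-h)$. It also knows
$$\hat v(t)=v(t-h)+\int_{t-h}^tu ,$$
which satisfies
$$\dot{\hat v}(t)=u(t)+w(t-h),\qquad |v-\hat v|\le\delta h .\tag{10}$$
The agent uses $u=0$ on $[0,h]$. It then cancels $w(t-h)$ and uses the remaining thrust $a-\delta$ to bring $\hat v$ to zero at some time $t_0\ge h$.

Let $t_j=t_0+jT$, where $T>\max(h,2s/\alpha)$ is fixed below. The speed profile $\sigma$ vanishes on $[t_0,t_0+h]$. On each *cycle* $[t_j+h,t_{j+1}+h)$, it rises from $0$ to $s$ with slope $\alpha$, stays at $s$, and returns to $0$ with slope $-\alpha$.

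**Bearing filter.** Let $\bar y=y/|y|$, with any fixed unit vector used when $y=0$. On $[t_j,t_{j+1})$, the unit vector $g$ solves
$$\dot g=f(v,g)+\mu,\qquad g(t_j)=\bar y(t_j),\qquad \mu=\frac{m\,\Pi_g\bar y}{\max\{|\Pi_g\bar y|,\ (\eta_2-\eta_1)/2\}} .\tag{11}$$

**Bearing predictor.** For $t\ge t_0+h$, set $\hat b(t)=b^t(t)$, where for $\tau\in[t-h,t]$
$$\partial_\tau b^t=f(v^t,b^t),\qquad b^t(t-h)=g(t-h),\qquad v^t(\tau)=\sigma(\tau)\hat b(\tau)+\int_{\tau-h}^{t-h}w .\tag{12}$$
Here $\sigma\hat b=0$ on $[t_0,t_0+h]$, and $|v^t|\le S$. By (3), replacing $\hat b$ by another unit field $\hat b'$ in $v^t$ changes $b^t(t)$ by at most $se^{Sh}\int_{t-h}^t|\hat b-\hat b'|$. Thus (12) is a Volterra equation for $\hat b$, and Picard iteration gives a unique solution. Its value at time $t$ uses only data up to $t-h$.

**Control law.** For $t\ge t_0$, the control is
$$u(t)=\frac{d}{dt}\big(\sigma(t)\hat b(t)\big)-w(t-h).\tag{13}$$

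**Theorem 1.** *Consider the agent (7) under Assumptions 1 and 2, with $V<V_{c_n}-2a/V_{c_n}$. For $T$ large enough, the law (13) satisfies $|u|\le a$ and makes $V$ trackable. The same ultimate bound holds if Assumption 2 is satisfied only from some time onward.*

*Proof.* **Bound on the thrust.** Take $t$ and $t'=t+\epsilon$ in the same cycle, with $0<\epsilon<h$. Apply (3) to $g$ and $b^t$ on $[t-h,t'-h]$. Since $|\mu|\le m$, and since $|v-v^t|\le\delta\epsilon$ there whenever $\hat v=\sigma\hat b$ has held up to time $t'-h$, we get
$$|b^{t'}(t'-h)-b^t(t'-h)|\le m\epsilon+O(\epsilon^2).$$
The identity $\hat v=\sigma\hat b$ holds on $[t_0,t_0+h]$, and the argument below extends it by steps of length $h$.

On $[t'-h,t]$ we have $|v^{t'}-v^t|\le\delta\epsilon$. A second application of (3) gives
$$|b^{t'}(t)-\hat b(t)|\le\epsilon\Big(me^{Sh}+\delta\frac{e^{Sh}-1}{S}\Big)+O(\epsilon^2).\tag{14}$$
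Also $|\hat b(t')-b^{t'}(t)|\le S\epsilon$, so $\hat b$ is Lipschitz within each cycle. Hence $\tau\mapsto f(v^{t'}(\tau),b^{t'}(\tau))$ is Lipschitz on $[t,t']$. It vanishes at $\tau=t'$, because $v^{t'}(t')=\sigma(t')b^{t'}(t')$. Therefore $|\hat b(t')-b^{t'}(t)|=O(\epsilon^2)$, and the bracket in (14) bounds $|d\hat b/dt|$.

The jumps of $\hat b$ occur where $\sigma=0$, so $\sigma\hat b$ is Lipschitz. Equations (10) and (13) then give $\hat v=\sigma\hat b$ and $|v|\le S$. Moreover,
$$|u|\le\alpha+Sme^{Sh}+\delta(e^{Sh}-1)+\delta=\alpha+(Sm+\delta)e^{Sh}\le a .\tag{15}$$
This part of the proof makes no assumption on $y$.

**Accuracy of the filter.** Define $\theta\in(0,\pi/2)$ by $\sin\theta=\sqrt c\,\eta_2$, and let $\chi=2\sin(\theta/2)$. Since $c\eta_2<\beta$, we have $\chi^2/4\le\frac12\sin^2\theta<\beta^2/2$. We can therefore choose $D$ so large that $\nu/D\le\eta_1-\eta$ and $\varepsilon:=(S+V)/\sinh D$ satisfies
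$$S\chi+\varepsilon<W\chi(1-\chi^2/4).\tag{16}$$
The right side is at most $W\sin\theta\le m$.

Suppose $d\ge D$ on $[t_j,t_{j+1}+h]$, and let $b$ be the true bearing. Then $|y/d-b|\le\eta_1$, so $|g-b|<\chi$ at time $t_j$. Consider a time when $|g-b|=\chi$. Then $|\Pi_gb|=\sin\theta$ and $|\Pi_g\bar y|\ge(\sin\theta-\eta_1)/2$, so $|\mu|=m$.

The angle between $\mu$ and $\Pi_gb$ is acute, and its sine is at most $\eta_1/\sin\theta$. For $n=2$ this angle is zero, since $g^\perp$ is a line. For $n\ge3$ it is less than $\pi/4$. In both cases $\langle\mu,b\rangle\ge m\sin\theta/\sqrt c=W\sin^2\theta$. By (1), (4) and (16),
$$\tfrac12\tfrac{d}{dt}|g-b|^2\le S\chi^2+\varepsilon\chi-W\chi^2(1-\chi^2/4)<0 .$$
The strict inequality persists when $|g-b|$ is near $\chi$. Hence $|g-b|\le\chi$ on $[t_j,t_{j+1})$.

**Decrease of the distance.** For $t$ in the corresponding cycle, $v(\tau)-v^t(\tau)=\int_{t-h}^\tau w$. Equations (3), (15) and (16) give
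$$|\hat b(t)-b(t)|\le\Big(\chi+\frac\varepsilon S+\frac\delta{S^2}\Big)e^{Sh}\le\frac{(Sm+\delta)e^{Sh}}{S^2}\le\frac a{S^2}.$$
While $\sigma=s$, we therefore have
$$\langle v,b\rangle\ge S-2\delta h-\frac{a^2}{2S^3}\ge W-\Big(\frac14+\frac2e+\frac12\Big)\frac aW>W-\frac{2a}W ,$$
where we used $\beta<1/2$ and $S\ge7W/8$. Over the cycle, $d$ changes by at most
$$-(W-2a/W-V)(T-2s/\alpha)+2(S+V)s/\alpha .$$
Choose $T$ so that this is at most $-1$.

Put $L=(S+V)T$. If a cycle begins with $d\ge D+L$, then $d\ge D$ on $[t_j,t_{j+1}+h]$, and $d$ decreases by at least $1$. During any cycle, $d$ increases by at most $L$. Thus $\limsup d\le D+3L$. The argument may be started at any cycle, which proves the last assertion. ∎

## V. A Speed Limit for All Controllers

**Theorem 2.** *Let $n\ge2$ and $V>V_1+55(\sqrt a+ah)$. For every controller and every initial state of the agent, there are a geodesic target of constant speed $V$, a disturbance satisfying (7), and measurements satisfying Assumption 2 with $\nu=0$, such that*
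$$\liminf_{t\to\infty}\ d(x(t),x_{\mathcal T}(t))/t>0 .$$
*This remains true if the controller also receives $P_{x_{\mathcal T}}^xv_{\mathcal T}$ with relative error $\eta$ and delay $h$.*

Rescaling time by $\sqrt a$, we assume $a=1$ throughout this section. We measure misalignment by
$$q(v,b)=\big|v-|v|b\big|,\qquad\text{so that}\qquad |f(v,b)|\le q\le|v|\varphi .$$
The proof uses two lemmas. The first shows that a fast agent that becomes slightly misaligned makes almost no progress for a long time.

**Lemma 2.** *Let $0<\kappa\le1$ and $s=|v(0)|\ge40$. Suppose $|\dot v|\le\kappa$ on $[0,T]$, where $T\le s/(2\kappa)$. If $q(v,b_\xi)\ge\kappa/(s-4)$ at time $0$, then $\dot F_\xi\le1$ on $[\kappa^{-1/2},T]$.*

*Proof.* Assume $T\ge\kappa^{-1/2}$, and let $\varphi_*=\arcsin(\kappa/(s-1)^2)$. Initially,
$$\varphi\ge\kappa/(s-2)^2\ge\varphi_*+\kappa/s^3 .$$
On $[0,\kappa^{-1/2}]$ the speed is at least $s-1$, so (2) gives $\dot\varphi\ge(s-1)(\sin\varphi-\sin\varphi_*)$.

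Suppose $\varphi<\pi-4/s$ throughout this interval. Then
$$\psi=\frac{\sin((\varphi-\varphi_*)/2)}{\cos((\varphi+\varphi_*)/2)}$$
satisfies
$$\psi(0)\ge\frac{\kappa}{4s^3},\qquad \psi\le s,\qquad \dot\psi\ge(s-1)\cos(\varphi_*)\,\psi\ge\frac s2\psi .$$
With $\zeta=s/\sqrt\kappa\ge40$, these imply $e^{\zeta/2}\le4s^4/\kappa\le4\zeta^4$, which is false. Hence $\varphi\ge\pi-4/s$ at some time in $[0,\kappa^{-1/2}]$.

On $[0,T]$ the speed lies in $[s/2,3s/2]$, so the right side of (2) is positive at $\varphi=\pi-4/s$. The inequality $\varphi\ge\pi-4/s$ therefore persists. By (6), $\dot F_\xi\le|v|(1+\cos\varphi)/2\le6/s\le1$. ∎

The second lemma shows that such a misalignment can be forced within one delay.

**Lemma 3.** *Let $U\ge40$ satisfy $(\eta U^2+\delta)e^{hU}=1$, and put $\kappa=1-\delta$. Fix $u$ on $[0,h]$ with $|u|\le1$, and let $s=|v(0)|\ge U+10(1+h)$. Let $b_\pm(0)$ and $N$ be unit vectors with*
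$$b_+(0)-b_-(0)=2z_0N,\qquad N\perp b_+(0)+b_-(0),\qquad (s-2h-1)z_0\ge\eta U .$$
*Let $\dot v_\pm=u\mp\delta N$, $v_\pm(0)=v(0)$ and $\dot b_\pm=f(v_\pm,b_\pm)$. Then for some sign and some time in $[0,h]$,*
$$q(v_\pm,b_\pm)\ge Q:=\kappa/(s-2h-4).$$

*Proof.* Suppose $q<Q$ throughout, for both signs. Note that $Q\le1$ and $Qh<1/4$. Put $\omega_\pm=\langle v_\pm,b_\pm\rangle$, so that $\omega_\pm\ge s_1:=s-2h-1\ge U$. Let a bar denote the average over the two signs, and put
$$E=\tfrac12(b_+-b_-),\qquad\tilde\omega=\tfrac12(\omega_+-\omega_-),\qquad z=\langle E,N\rangle .$$
Then $E\perp\bar b$, and
$$\dot E=\delta tN+\bar\omega E+\tilde\omega\bar b .\tag{17}$$
Consequently $|E|\le R$, where $\dot R=\bar\omega R+\delta t$ and $R(0)=z_0$.

Since $|\dot b_\pm|\le Q$, we have $|\dot z|\le Q$ and $|\langle\bar b,N\rangle|\le Qh$. Next,
$$\tilde\omega=-\delta t\langle N,\bar b\rangle+\langle\bar v,E\rangle .$$
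The vector $\bar v$ is within $Q$ of
$$\tfrac12(|v_+|+|v_-|)\,\bar b+\tfrac12(|v_+|-|v_-|)\,E ,$$
so $|\tilde\omega|\le2\delta t+QR$. Taking the $N$-component of (17) gives
$$\dot z\ge\bar\omega z+(1-2Qh)\delta t-Q^2hR .\tag{18}$$
The function $(1-2Qh-Q^2ht)R$ satisfies the reverse inequality and starts at or below $z_0$. Hence $z\ge(1-3Qh)R$. Substituting in (18) at $t=h$ yields
$$Q\ge(1-4Qh)\big(s_1R(h)+\delta h\big).$$
Since $\bar\omega\ge s_1\ge U$,
$$s_1R(h)+\delta h\ge s_1z_0e^{s_1h}+\delta\frac{e^{s_1h}-1}{s_1}\ge\eta Ue^{Uh}+\delta\frac{e^{Uh}-1}{U}=\frac\kappa U .$$
Therefore $U\ge\kappa/Q-4\kappa h\ge s-6h-4>U$, a contradiction. ∎

*Proof of Theorem 2.* Put
$$U=V_1+40(1+h),\qquad\Lambda=U+10(1+h),$$
so that $V>\Lambda+5(1+h)$. Decrease $\eta$ and $\delta$ by a common factor until $(\eta U^2+\delta)e^{hU}=1$. This only restricts the adversary. Put $\kappa=1-\delta$, and note that $\eta\le U^{-2}$.

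The candidate targets are the geodesics
$$\gamma_\xi(t)=(\xi,Y_{\mathcal T}(t)),\qquad Y_{\mathcal T}(t)=e^{-D-Vt}.$$
The constant $D$ is fixed in Step 3 and depends only on the parameters and the initial state. To *report* $\xi$ means to supply the exact measurements of $\gamma_\xi$. We construct the signals adaptively and then verify that they are admissible for one fixed target. We write $F_\xi(t)$ for $F_\xi(x(t))$, and likewise for $\rho_\xi$.

**Step 1: Construction in rounds.** Take $\xi_1=0$, $r_1=0$ and $\ell(t)=\Lambda t+C_0$, with $C_0>F_{\xi_1}(0)$. Round $k$ starts at time $r_k$ with the invariant
$$F_{\xi_k}(t)<\ell(r_k)\quad\text{for all }t\le r_k .\tag{19}$$
Report $\xi_k$ and use $w=-\delta u$, so that $|\dot v|\le\kappa$. Continue until the first time $t_k>r_k$ at which $F_{\xi_k}(t_k)=\ell(t_k)$. If there is no such time, continue forever.

At $t_k$ we have $\dot F_{\xi_k}\ge\Lambda$. Put $s_k=|v(t_k)|$ and $\rho_k=e^{-\ell(t_k)}$. By (6) and (19),
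$$Y(t_k)/\rho_k\ge\Lambda/s_k,\qquad s_k\ge\Lambda,\qquad\rho_{\xi_k}(t)\ge\rho_k\quad(t\le t_k).\tag{20}$$
Consider the two candidates
$$\xi_\pm=\xi_k\pm\lambda_k\mathbf e_1,\qquad\lambda_k=\tfrac\eta2(1-2/U)\rho_k .$$
At time $t_k$, $\rho_{\xi_+}\rho_{\xi_-}\le\rho_k^2+\lambda_k^2$. By (5) and (20), their bearings have half-separation $z_0\ge\eta(1-3/U)\Lambda/s_k$. Thus
$$(s_k-2h-1)z_0\ge\eta(1-3/U)(\Lambda-2h-1)\ge\eta U .$$

The control on $[t_k,t_k+h]$ is already determined, so Lemma 3 applies. If $\eta=0$, take for $N$ any unit vector orthogonal to the bearing. Choose the sign given by the lemma, call that candidate $\xi_{k+1}$, and report it after $t_k$. Apply the corresponding disturbance $\mp\delta N$ until $q\ge Q$, and then return to $w=-\delta u$. At that moment the speed is at least $s_k-2h\ge\max(40,s_k/2)$, so Lemma 2 applies.

Put $T_k=s_k/(4\kappa)$ and $r_{k+1}=t_k+T_k$. Up to time $t_k$ we have $F_{\xi_{k+1}}\le\ell(t_k)+1$. This function then grows at rate at most $2s_k$ for a time at most $h+\kappa^{-1/2}$. After that, Lemma 2 bounds its rate by $1$ until $r_{k+1}$. Hence, for all $t\le r_{k+1}$,
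$$F_{\xi_{k+1}}(t)\le\ell(t_k)+1+2s_k(h+\kappa^{-1/2})+T_k\le\ell(t_k)+10(1+h)T_k .\tag{21}$$
The right side is less than $\ell(r_{k+1})$, which restores (19).

**Step 2: Long-run progress.** Each round lasts at least $\Lambda/(4\kappa)\ge2h/\kappa$. The bound $|\dot v|\le\kappa$ fails for a time at most $h$ per round, and $|\dot v|\le2$ always. Hence $s_k\le|v(0)|+2\kappa t_k$.

Let $\xi(t)$ be the candidate reported at time $t$. Using (21) on $(t_k,r_{k+1}]$ and $F_{\xi(t)}\le\ell$ elsewhere, we obtain
$$F_{\xi(t)}(t)\le\big(\Lambda+5(1+h)\big)t+C_1,\qquad C_1=C_0+\frac{5(1+h)|v(0)|}{2\kappa}.\tag{22}$$
Moreover, $\rho_{k+1}\le e^{-U^2/4}\rho_k$. The candidates therefore converge to some $\xi$, and (20) gives
$$|\xi-\xi(t)|\le\tfrac\eta2(1-1/U)\,\rho_{\xi(t)}(t)\quad\text{for all }t.\tag{23}$$
The true target is $\gamma_\xi$. Since $F_\xi$ is $1$-Lipschitz,
$$d(x(t),\gamma_\xi(t))\ge D+Vt-F_\xi(t)\ge\big(V-\Lambda-5(1+h)\big)t+D-C_1-1 .$$
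This is the required linear growth.

**Step 3: Admissibility of the measurements.** If $\eta=0$, the candidate never changes, and any $D$ works. Otherwise put $\epsilon=\eta/(12U)$. Every $\xi'$ on the segment from $\xi$ to $\xi(t)$ satisfies $\rho_{\xi'}\ge(1-\eta/2)\rho_{\xi(t)}$. By (22), we can fix $D$ in advance so that $Y_{\mathcal T}\le\epsilon\rho_{\xi'}$ on this segment at all times.

Fix $t$, and write $\rho=\rho_{\xi'}$ and $d=d(x,\gamma_{\xi'})\ge\ln(1/\epsilon)\ge1$. The half-space distance formula gives
$$\cosh d=\frac{\rho^2+Y_{\mathcal T}^2}{2YY_{\mathcal T}},\qquad 2YY_{\mathcal T}\sinh d\ge\rho^2-Y_{\mathcal T}^2 .$$
Move $\xi'$ at unit Euclidean speed, so that $\gamma_{\xi'}(t)$ moves at hyperbolic speed $1/Y_{\mathcal T}$. Its distance and bearing change at rates
$$|\partial d|\le\frac{2|X-\xi'|}{\rho^2-Y_{\mathcal T}^2},\qquad|\partial b|\le\frac{2Y}{\rho^2-Y_{\mathcal T}^2}.\tag{24}$$
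Since $\tilde x=d\,b$, both $|\partial\tilde x|/|\tilde x|$ and $|\partial b|$ are at most $2/((1-\epsilon^2)\rho)$. By (23), the integral of this bound along the segment is at most
$$\frac{\eta(1-1/U)}{(1-\eta/2)(1-\epsilon^2)}\le\Theta:=\eta\Big(1-\frac1{2U}\Big).$$
By Grönwall's inequality, the reported position error differs from the true $\tilde x$ by at most $(e^\Theta-1)|\tilde x|\le\eta|\tilde x|$.

It remains to check the velocity measurement. At $\gamma_{\xi'}$, the unit vector pointing away from $x$ has a downward vertical component. By (24), its horizontal component has size at most $2\epsilon/(1-\epsilon^2)$. Its parallel transport to $x$ is $b$, so the transported target velocity is within $3\epsilon V$ of $Vb$. The reported and true velocities thus differ by at most $(\Theta+6\epsilon)V=\eta V$.

The constructed signals are therefore admissible for $\gamma_\xi$. Since the controller is deterministic, they produce the trajectory analyzed above. ∎

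In high dimension, the adversary can split one displacement into many orthogonal pieces and reveal them in turn. This nearly doubles the effect of the noise.

**Theorem 3.** *For each $c\in(1,2)$ there are constants $n(c)$ and $C(c)$, depending only on $c$, with the following property. If $\delta=0$ and $n\ge n(c)$, the conclusion of Theorem 2 holds for every $V>V_c+C(c)(\sqrt a+ah)$.*

*Proof.* Since $c<2$, we can fix $\gamma\in(0,1)$, $\Delta>0$ and an integer $J$ such that
$$G:=\gamma^2c^{-2}(1-e^{-2\Delta})-\Delta/2>0,\qquad JG\ge5 .$$
Let $n\ge J+1$, $U=V_c+M(1+h)$ and $\Lambda=U+10(1+h)$. Decrease $\eta$ until $c\eta U^2e^{hU}=1$. Below, $o(1)$ tends to zero as $M\to\infty$, uniformly in everything except $c,\gamma,\Delta,J$. We use the preceding construction with $w=0$ and $\kappa=1$, changing only the action taken at $t_k$.

**Modified round.** Shift $t_k$ to $0$ and write $s=s_k$. On $[0,h+2]$ the speed is $s(1+o(1))$ and exceeds $U+1$. Call a candidate *aligned* when $q<2/s$. If alignment fails in this interval, Lemma 2 applies.

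Put $\xi^0=\xi_k$, $\rho_*=\rho_{\xi^0}(1)$, $\tau_{-1}=0$ and $\tau_j=1+j\Delta/s$ for $0\le j<J$. At time $\tau_j$, the agent's path is determined up to $\tau_j+h$. If $\xi^j$ loses alignment on $[\tau_{j-1},\tau_j+h]$, make no further switch in this round. Otherwise, switch at time $\tau_j$ to
$$\xi^{j+1}=\xi^j\pm\tfrac12\gamma\eta\rho_*e^{-j\Delta}\sqrt{1-e^{-2\Delta}}\;\mathbf e_{j+1}.\tag{25}$$
Choose a sign that loses alignment on $[\tau_j,\tau_j+h]$ if there is one. If there is none, choose the sign that maximizes $\varphi(\tau_j+h)$.

Along the motion, $\dot p=-v_X-p\,v_Y$ in the coordinate frame. Hence (5) and (6) give
$$\tfrac d{dt}|p|\le-|v||p|+q(1+|p|),\qquad\dot F\ge\frac Y\rho\Big(|v|\frac Y\rho-q\Big).$$
Initially $|p|\le s/\Lambda$, by (20). While alignment holds, this bound persists, $F$ increases, and $p=o(1)$ from time $1$ onward. Each switch changes $p$ and $F$ by $O(\eta)$. By induction on $j$, as long as alignment holds after time $1$,
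$$p=o(1),\qquad\dot F=s(1+o(1)),\qquad\rho_{\xi^j}(\tau_j)=\rho_*e^{-j\Delta}(1+o(1)).\tag{26}$$

**Alignment is lost by time $h+2$.** Suppose it is not, and put $Z=s^2\varphi\le2+o(1)$. Let $E$ be half the difference of the two bearings offered by (25). By (5) and (26),
$$|E(\tau_j)|=\gamma\eta\sqrt{1-e^{-2\Delta}}\,(1+o(1)).$$
Both candidates stay aligned until $\tau_j+h$. By (4), $|E|$ grows by a factor of at least $e^{hU}$ during that time, so
$$s^4|E(\tau_j+h)|^2\ge\gamma^2c^{-2}(1-e^{-2\Delta})-o(1).$$

At time $\tau_j+h$, alignment also gives $|E|=O(s^{-2})$ and $p=o(1)$ for both candidates. The map $p\mapsto b$ in (5) is a smooth embedding near $0$. Hence the average of the two bearings differs from the bearing of $\xi^j$ by $O(s^{-4})$. By the parallelogram law, the chosen switch increases $Z(\tau_j+h)^2$ by at least $\gamma^2c^{-2}(1-e^{-2\Delta})-o(1)$.

Between $\tau_j+h$ and $\tau_{j+1}+h$, (2) gives
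$$\tfrac d{dt}Z^2\ge s\big(2Z^2-2Z-o(1)\big)\ge-s\big(\tfrac12+o(1)\big).$$
So $Z^2$ falls by at most $\Delta/2+o(1)$ between switches. After $J$ switches, $Z^2\ge JG-o(1)\ge5-o(1)$. This contradicts $Z\le2+o(1)$ for large $M$.

**Completion.** The total displacement in a round is at most $\eta\rho_k/2$, and the estimate of Lemma 2 takes effect by time $h+3$. Thus (21) holds with $26$ in place of $10$, and (22) holds with $13$ in place of $5$.

By orthogonality, the displacements (25) with index at least $j$ have a vector sum of length at most $\frac12\gamma\eta\rho_*e^{-j\Delta}$. If a switch is still to come in the current round, then (20), the monotonicity of $F$ and (26) bound this length by $\frac12(\gamma+o(1))\eta\rho_{\xi(t)}(t)$. Later rounds add only $o(1)\eta\rho_{\xi(t)}(t)$, by the modified (21). Once the switches of a round are over, the same total bound follows from (20) for the next round and the geometric decay of the $\rho_k$.

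Since $\gamma<1$, (23) holds for large $M$, and Step 3 applies. We may take $C(c)=M+23$. ∎

For $\delta=0$, $V_c\to\sqrt{a/(c\eta)}$ as $h\to0$. Letting $\eta$ be small, Theorem 3 shows that Theorem 1 cannot hold in all dimensions with any coefficient smaller than $2$.

## VI. Leader-follower Formation

Consider finitely many followers with dynamics (7) and a leader $x_L$ satisfying Assumption 1. The sensing graph is a directed tree rooted at the leader. Each follower observes only its own state and its parent, as in Section III. As in [1], the desired position of follower $i$ is $x_i^*=\exp_{x_L}\zeta_i$, where the offset $\zeta_i$ is parallel along the leader's path.

A follower may cruise faster than the agent it follows, so one might expect the admissible speed to fall with depth. The next result shows that the guarantee of Theorem 1 is preserved.

**Corollary 1.** *For every such tree, the following hold.*

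(i) *If $V<V_{c_n}-2a/V_{c_n}$, there are controllers and constants $R_i$ such that $\limsup_{t\to\infty}d(x_i,x_i^*)\le R_i$ for all initial states and all admissible signals. The constants may grow with depth.*

(ii) *If $V>V_1+55(\sqrt a+ah)$, then for any controllers there are a geodesic leader and admissible signals for which some formation error grows at least linearly.*

*Proof.* Since $d(x_i^*,x_L)=|\zeta_i|$ is constant, it suffices to consider distances to the leader.

**Part 1.** Use induction on depth. Suppose the parent of follower $i$ eventually stays within distance $R$ of the leader. The map $\log_{x_i}$ is $1$-Lipschitz on $\mathbb H^n$, so eventually
$$|y_i-\log_{x_i}x_L|\le\eta\,d(x_i,x_L)+\nu+(1+\eta)R .$$
A measurement of the parent is therefore a measurement of the leader with the same $\eta$ and a larger $\nu$. Theorem 1 applies, because its speed condition does not involve $\nu$.

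**Part 2.** Apply Theorem 2 to a child of the leader. ∎

## VII. Examples

### A. Special cases of the limit

With an exact sensor ($\eta=0$) and $\delta>0$, (9) gives in every dimension
$$\Big|V_{\max}-\frac1h\ln\frac a\delta\Big|\le55(\sqrt a+ah).$$

Without disturbances, let first $h\to0$ and then $\eta\to0$. The ratio $V_{\max}/\sqrt{a/\eta}$ tends to $1$ on $\mathbb H^2$. By Theorems 1 and 3, its lower and upper limits on $\mathbb H^n$ both tend to $1/\sqrt2$ as $n\to\infty$.

For a case with all effects present, take $a=1$, $h=10^{-3}$, $\delta=0.1$ and $\eta=(e^{-1}-0.1)\cdot10^{-6}$. Then $V_1=1000$, and $999.998\le V_{\max}\le1055.1$ on $\mathbb H^2$. The constant $55$ has not been optimized.

### B. Dependence on curvature

In curvature $-k^2$, rescaling lengths turns (8) into
$$(ck\eta V^2+\delta)e^{khV}=a .$$
The root tends to infinity as $k\to0$.

In $\mathbb R^n$, every speed is in fact trackable when $\eta<1$ and $\delta<a$. Use (13) with $\hat b=\bar y(t_j)$ held constant on each cycle and $\alpha=a-\delta$. Then $|u|\le a$ for any cruise speed $s$. Fix $\eta_2\in(\eta,1)$. If the target is sufficiently far away, its bearing stays within angle $\arcsin\eta_2$ of $\hat b$ for a whole cycle. The closing speed while cruising is then at least $s\sqrt{1-\eta_2^2}-\delta h-V$, which is positive for large $s$. The final step in the proof of Theorem 1 gives an ultimate bound.

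## VIII. Conclusion

With bounded thrust, relative sensor noise imposes a finite speed limit on bounded-error tracking in $\mathbb H^n$. A disturbance combined with a delay does the same. On $\mathbb H^2$, and in every dimension when $\eta=0$, the limit is the root of $(\eta V^2+\delta)e^{hV}=a$ up to $O(\sqrt a+ah)$. An acceleration-free controller attains it to this accuracy, also for tree-structured formations.

For fixed $n\ge3$ and $\eta>0$, our bounds place the coefficient of the noise term between $1$ and $2$ but do not determine it. The optimality of $2$ in high dimension is proved only for $\delta=0$. The smallest achievable error below the speed limit and the extension to variable negative curvature also remain open.
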